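\documentclass[11pt, a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\OO}{\mathcal O}
\newcommand{\GG}{\mathcal G}
\newcommand{\EE}{\mathcal E}
\newcommand{\VV}{\mathcal V}
\newcommand{\bR}{\overline{\mathbb{R}}}
\newcommand{\bx}{\bar x}
\newcommand{\AutV}{\operatorname{Aut}(\VV)}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wpartial}{\widehat{\partial}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}

\title{An elementary proof of the nonsmooth commutation principle on Euclidean Jordan algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}{\small
\textbf{Abstract}.

The nonsmooth commutation principle of Jeong and Sossa (arXiv:2403.09578) concerns a local minimizer $a$ of $\Theta+F$ over $\EE$, where $F$ and $\EE$ are invariant under the automorphisms of a Euclidean Jordan algebra. If $\Theta$ is subdifferentially regular at $a$ and a qualification condition holds, then $a$ operator commutes with a limiting subgradient of $\Theta$ at $a$. We give a short proof directly from the definitions. It combines a quadratic penalty with the fact that a point operator commutes with its nearest points in an orbit. It uses no subdifferential calculus, normal cones or manifolds, and it needs only lower semicontinuity in place of regularity. We also recover the principle for maximizers, and we shorten the proof of the application to shifted strictly convex functions and norms.

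\bigskip

{\it Mathematics Subject Classification}: 17C20, 17C30, 49J52, 90C26

{\it Keywords}: Euclidean Jordan algebra, commutation principle, penalty method, limiting subdifferential, weakly spectral set.
}\end{quote}

\section{Introduction}

A commutation principle is an optimality condition for problems whose data are, in part, invariant under the symmetries of a Euclidean Jordan algebra $\VV$ (the terminology is recalled in Section\,\ref{sec:prelim}). The basic one is due to Ram\'irez, Seeger and Sossa \cite{RSS} for spectral data, and to Gowda and Jeong \cite{GJ} in the following form.

\begin{theorem}\label{th:smooth}
Suppose that $F:\VV\to\mathbb R$ and $\EE\subseteq\VV$ are weakly spectral and that $\Theta:\VV\to\mathbb R$ is Fr\'echet differentiable. Then every local minimizer or maximizer $a$ of
\begin{equation}\label{map}
x\in\EE\mapsto\Theta(x)+F(x)
\end{equation}
operator commutes with $\nabla\Theta(a)$.
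\end{theorem}

Many natural objectives, such as the condition number of a shifted element, are not differentiable. Gowda \cite{G} treated global maximizers for nonsmooth $\Theta$ and spectral data. Jeong and Sossa \cite[Theorems\,3 and 4]{JS} then obtained the following local result.

\begin{theorem}[Jeong and Sossa]\label{th:JS}
Suppose that $F:\VV\to\mathbb R$ and $\EE\subseteq\VV$ are weakly spectral and that $\Theta:\VV\to\bR$ is finite at $a$.
\begin{itemize}
\item[$(a)$] If $a$ is a local maximizer of \eqref{map}, then it operator commutes with every $v\in\partial_\EE\Theta(a)$.
\item[$(b)$] If $a$ is a local minimizer of \eqref{map}, $\Theta$ is regular at $a$, and
\begin{equation}\label{quali}
\text{no nonzero element of $\partial^\infty\Theta(a)$ operator commutes with $a$,}
\end{equation}
then $a$ operator commutes with some $v\in\partial\Theta(a)$.
\end{itemize}
\end{theorem}

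Part $(a)$ reduces at once to a linear objective, and Jeong \cite{J} has given a short proof of it. The substance of the theorem is part $(b)$, where a suitable subgradient has to be found. The proof in \cite{JS} transfers the problem to the automorphism group, viewed inside the space of linear maps on $\VV$. It then uses a chain rule for limiting and horizon subdifferentials, an optimality condition derived from the subdifferential sum rule, Cartan's closed subgroup theorem, the description of the Lie algebra by derivations, and a computation of the limiting normal cone to a manifold.

Later, Gowda and Sossa \cite{GS} developed commutation principles for transformation groups, and Massey, Rios and Sossa \cite{MRS} treated shifted strictly Schur-convex functions by majorization and differential geometry. The shortest route to part $(b)$ that we can assemble from the literature goes through a result of Louren\c{c}o and Takeda \cite[Proposition\,11]{LT}, by which limiting normals to an orbit operator commute with their base point (see also \cite{Josz}). One combines it with the general optimality condition \cite[Theorem\,8.15]{RW}. That route already avoids regularity, but it rests on Theorem\,\ref{th:smooth}, on a limiting argument for normals, and on the general theory behind the optimality condition, which is where the subgradient is produced.

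Our aim is a proof that quotes nothing. We let a point $x$ leave the orbit of $a$ and penalize its distance to that orbit. The penalized problem has an explicit subgradient, which is a linear combination of $a$, $x$ and a nearest point $y$ of the orbit. Since $x$ operator commutes with itself and with $y$, and since $x$ tends to $a$, one passage to the limit ends the proof. The outcome is as follows:
\begin{itemize}
\item[-] Theorem\,\ref{th:min} contains Theorem\,\ref{th:JS}$(b)$ and holds without regularity. Together with Lemma\,\ref{lem}, its proof takes about a page and uses only the axioms of the algebra, compactness and elementary calculus.
\item[-] Theorem\,\ref{th:shift} recovers the application \cite[Theorem\,5]{JS} to shifted strictly convex functions and norms, without majorization or the formula for the subdifferential of a spectral function.
\end{itemize}

Both ingredients are known. Differentiation along one-parameter groups of automorphisms is the method of Gowda and Jeong \cite{GJ}, and Lemma\,\ref{lem}$(b)$ is essentially \cite[Theorem\,3.1(b)]{J}. Penalization followed by normalization of the multipliers is McShane's proof of the multiplier rule \cite{McS}. In nonsmooth analysis it is Mordukhovich's method of metric approximations \cite{Mor}; see \cite[Theorem\,2]{LR} for a recent use with convex constraints. Our contribution is the observation that combining the two directly makes all the intermediate theory unnecessary.

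Section\,\ref{sec:prelim} contains the definitions and the lemma. The commutation principles are proved in Section\,\ref{sec:main}, and Section\,\ref{sec:app} treats shifted functions.

\section{Notation and background}\label{sec:prelim}

In what follows, $\VV$ is a finite dimensional real inner product space and $\bR:=[-\infty,+\infty]$. For linear maps $A,B$ on $\VV$ we write $[A,B]:=AB-BA$.

\subsection{Subdifferentials}

Let $f:\VV\to\bR$ be finite at $\bx$. The \emph{Fr\'echet subdifferential} $\wpartial f(\bx)$ consists of the vectors $v$ such that
\[ f(x)\geq f(\bx)+\ip{v}{x-\bx}+o(\norm{x-\bx})\quad\text{as }x\to\bx. \]
Consider all sequences with
\[ x^k\to\bx,\qquad f(x^k)\to f(\bx),\qquad v^k\in\wpartial f(x^k). \]
The limits of such $v^k$ form the \emph{limiting subdifferential} $\partial f(\bx)$. The limits of $t_kv^k$ with $t_k\downarrow0$ form the \emph{horizon subdifferential} $\partial^\infty f(\bx)$ (cf. \cite[Definition\,8.3]{RW}). For $S\subseteq\VV$ we also put
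\[ \partial_Sf(\bx):=\{v\in\VV: f(x)\geq f(\bx)+\ip{v}{x-\bx}\text{ for all }x\in S\}. \]

In \cite{JS}, \emph{regularity} of $f$ at $\bx$ means that $f$ is finite at $\bx$ and lower semicontinuous around $\bx$, that $\partial f(\bx)=\wpartial f(\bx)\neq\emptyset$, and that $\partial^\infty f(\bx)$ is the horizon cone of this set. We will use only the finiteness and the lower semicontinuity.

\subsection{Euclidean Jordan algebras}

Suppose that $\VV$ carries a commutative bilinear product $\circ$, and write $L_xy:=x\circ y$ and $x^2:=x\circ x$. Then $\VV$ is a \emph{Euclidean Jordan algebra} if, for every $x$, the map $L_x$ is self-adjoint and the Jordan identity $[L_{x^2},L_x]=0$ holds. We assume this from now on. Elements $x$ and $y$ \emph{operator commute} if $[L_x,L_y]=0$. Self-adjointness and commutativity give
\begin{equation}\label{swap}
\ip{x}{[L_u,L_w]y}=\ip{u\circ x}{w\circ y}-\ip{w\circ x}{u\circ y}=\ip{u}{[L_x,L_y]w}.
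\end{equation}

The group $\AutV$ of \emph{automorphisms} consists of the invertible linear maps that preserve the product. A set or function is \emph{weakly spectral} if it is invariant under $\AutV$. This includes the \emph{spectral} sets and functions, which are those determined by eigenvalues alone.

\subsection{Linear functions on an orbit}

Let $\GG$ be the group of automorphisms that are also orthogonal maps. It is closed and bounded, so each orbit $\OO_a:=\{Xa:X\in\GG\}$ is compact. All points of $\OO_a$ have the same norm. If $F$ and $\EE$ are weakly spectral and $a\in\EE$, then $\OO_a\subseteq\EE$ and $F$ is constant on $\OO_a$. Hence
\begin{equation}\label{reduce}
\begin{gathered}
\text{a local minimizer (maximizer) $a$ of \eqref{map} is}\\
\text{a local minimizer (maximizer) of $\Theta$ on $\OO_a$.}
\end{gathered}
\end{equation}
Part $(a)$ below is classical (cf. \cite[Section\,II.4]{FK}), and part $(b)$ comes from \cite{GJ,J}. We prove both.

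\begin{lemma}\label{lem}
Let $u,w,x,y\in\VV$.
\begin{itemize}
\item[$(a)$] If $D=[L_u,L_w]$, then $e^{tD}\in\GG$ for all $t\in\mathbb R$.
\item[$(b)$] If $y$ is a local maximizer of $\ip{x}{\cdot\,}$ on $\OO_y$, then $x$ and $y$ operator commute.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ The map $D$ is skew-adjoint, so $X:=e^{tD}$ is orthogonal. The trilinear form $\ip{p\circ q}{r}$ is symmetric. Thus, along any curve $z=e^{tD}z_0$, \eqref{swap} and the Jordan identity give
\[ \frac{d}{dt}\ip{z^2}{z}=3\ip{z^2}{Dz}=3\ip{u}{[L_{z^2},L_z]w}=0. \]
So $X$ preserves the cubic form $\ip{z^2}{z}$ and, by polarization, the trilinear form. Therefore $\ip{Xp\circ Xq}{Xr}=\ip{p\circ q}{r}=\ip{X(p\circ q)}{Xr}$ for all $p,q,r$, and $X$ is an automorphism.

$(b)$ Take any $u,w$ and let $D=[L_u,L_w]$. By $(a)$, the function $t\mapsto\ip{x}{e^{tD}y}$ has a local maximum at $t=0$. Hence $0=\ip{x}{Dy}=\ip{u}{[L_x,L_y]w}$. Since $u$ and $w$ are arbitrary, $[L_x,L_y]=0$.
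\end{proof}

\section{Proofs of the nonsmooth commutation principles}\label{sec:main}

We first dispose of the maximization case, arguing as in \cite{J}.

\begin{proof}[Proof of Theorem\,\ref{th:JS}$(a)$]
Let $v\in\partial_\EE\Theta(a)$. By \eqref{reduce}, every $y\in\OO_a$ near $a$ satisfies $\ip{v}{y-a}\leq\Theta(y)-\Theta(a)\leq0$. Now apply Lemma\,\ref{lem}$(b)$.
\end{proof}

We state the minimization case as an alternative. Condition \eqref{quali} excludes the second possibility, so the next result contains Theorem\,\ref{th:JS}$(b)$.

\begin{theorem}\label{th:min}
Suppose that $F:\VV\to\mathbb R$ and $\EE\subseteq\VV$ are weakly spectral, and that $\Theta:\VV\to\bR$ is finite at $a$ and lower semicontinuous around $a$. If $a$ is a local minimizer of \eqref{map}, then $a$ operator commutes with an element of $\partial\Theta(a)$ or with a nonzero element of $\partial^\infty\Theta(a)$.
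\end{theorem}

\begin{proof}
By \eqref{reduce} and lower semicontinuity, there is a closed ball $B$ centered at $a$ on which $\Theta$ is lower semicontinuous, with
\[ \Theta\geq\Theta(a)-1\ \text{ on }B,\qquad \Theta\geq\Theta(a)\ \text{ on }B\cap\OO_a. \]
For $k=1,2,\ldots$, let $(x^k,y^k)$ minimize
\[ \Theta(x)+\norm{x-a}^2+k\norm{x-y}^2 \]
over the compact set $B\times\OO_a$. Comparison with $(a,a)$ gives
\begin{equation}\label{compare}
\Theta(x^k)+\norm{x^k-a}^2+k\norm{x^k-y^k}^2\leq\Theta(a).
\end{equation}
In particular $\norm{x^k-y^k}^2\leq1/k$. So any cluster point $b$ of $\{x^k\}$ lies in $B\cap\OO_a$, and \eqref{compare} yields $\Theta(b)+\norm{b-a}^2\leq\Theta(a)\leq\Theta(b)$, that is, $b=a$. Thus $x^k\to a$. By \eqref{compare} and lower semicontinuity, also $\Theta(x^k)\to\Theta(a)$.

\smallskip
\emph{Minimality in $x$.} Put
\[ v^k:=2(a-x^k)+2k(y^k-x^k). \]
Fixing $y=y^k$ and expanding the squares, we get
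\[ \Theta(x)\geq\Theta(x^k)+\ip{v^k}{x-x^k}-(k+1)\norm{x-x^k}^2\quad\text{for all }x\in B. \]
For large $k$ the point $x^k$ is interior to $B$, so $v^k\in\wpartial\Theta(x^k)$.

\smallskip
\emph{Minimality in $y$.} The point $y^k$ is nearest to $x^k$ in $\OO_a=\OO_{y^k}$. The norm is constant on this orbit, so $y^k$ maximizes $\ip{x^k}{\cdot\,}$ on it. By Lemma\,\ref{lem}$(b)$, $x^k$ and $y^k$ operator commute. Hence
\begin{equation}\label{key}
[L_{x^k},L_{v^k}]=2[L_{x^k},L_a]\longrightarrow 2[L_a,L_a]=0.
\end{equation}

\smallskip
\emph{The limit.} If a subsequence of $\{v^k\}$ converges to some $v$, then $v\in\partial\Theta(a)$, and \eqref{key} gives $[L_a,L_v]=0$. Otherwise, along a subsequence, $\norm{v^k}\uparrow\infty$ and $v^k/\norm{v^k}$ converges to a unit vector $v$. Then $v\in\partial^\infty\Theta(a)$, and \eqref{key} divided by $\norm{v^k}$ gives $[L_a,L_v]=0$.
\end{proof}

This completes the proof of Theorem\,\ref{th:JS}. If $\Theta$ is Lipschitz around $a$, then its Fr\'echet subgradients near $a$ are bounded by the Lipschitz constant. So $\partial^\infty\Theta(a)$ has no nonzero element, and we obtain:

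\begin{corollary}\label{cor}
Suppose that $F$ and $\EE$ are weakly spectral and that $\Theta$ is Lipschitz around a local minimizer $a$ of \eqref{map}. Then $a$ operator commutes with some $v\in\partial\Theta(a)$.
\end{corollary}

Limiting subgradients of a locally Lipschitz function are Clarke subgradients, so this gives \cite[Corollary\,1]{JS} without its assumption of Clarke regularity. The following example shows that Theorem\,\ref{th:min} covers nonregular objectives and that its second possibility cannot be omitted.

\begin{example}
Let $\VV$ be the algebra of real symmetric $2\times2$ matrices with the trace inner product. Here operator commutativity is ordinary commutativity. Let
\[ a=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad c=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad e=\begin{pmatrix}1&0\\0&1\end{pmatrix}. \]
Take $F=0$, and let $\EE$ be the set of matrices with eigenvalues $1$ and $-1$.

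The function $\Theta(x)=|\ip{c}{x}|-|\ip{e}{x}|$ is minimized over $\EE$ at $a$. It is not regular there, because $\wpartial\Theta(a)=\emptyset$. We have $\partial\Theta(a)=\{sc\pm e:|s|\leq1\}$, and the elements that commute with $a$ are $\pm e$.

Next let $\Theta(x)=\ip{c}{x}$ if $\ip{a}{x}\geq2$, and $\Theta(x)=+\infty$ otherwise. By the Cauchy--Schwarz inequality, $a$ is the only point of $\EE$ where $\Theta$ is finite, so it is a minimizer. No element of $\partial\Theta(a)=\{c-ta:t\geq0\}$ commutes with $a$, while $-a\in\partial^\infty\Theta(a)$ does.
\end{example}

\section{Shifted strictly convex functions/norms on weakly spectral sets}\label{sec:app}

Strictly convex functions and strictly convex norms are both convex functions with the property
\begin{equation}\label{strict}
F(x)=F(y)\ \text{ and }\ x\neq y\quad\Longrightarrow\quad F\Big(\frac{x+y}{2}\Big)<F(x).
\end{equation}
The next result therefore contains \cite[Theorem\,5]{JS}. For spectral $F$ it is also covered by \cite[Theorem\,5.1]{MRS}. We use the standard facts that a convex function $f:\VV\to\mathbb R$ is locally Lipschitz and satisfies $\partial f(x)=\partial_\VV f(x)\neq\emptyset$ at every $x$ (cf. \cite[Chapters\,8 and 9]{RW}). The trace computation that ends the proof is the familiar one from Jacobson's lemma on commutators.

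\begin{theorem}\label{th:shift}
Let $F:\VV\to\mathbb R$ be a weakly spectral convex function satisfying \eqref{strict}, let $\EE\subseteq\VV$ be weakly spectral, and let $a\in\VV$. Then every local minimizer or maximizer $\bx$ of $x\in\EE\mapsto F(x-a)$ operator commutes with $a$.
\end{theorem}

\begin{proof}
Put $z:=\bx-a$. Apply Corollary\,\ref{cor} or Theorem\,\ref{th:JS}$(a)$ to $\Theta=F(\cdot-a)$, with zero as the weakly spectral summand. This gives $v\in\partial_\VV F(z)$ that operator commutes with $\bx$. For $y\in\OO_z$ we have $\ip{v}{y-z}\leq F(y)-F(z)=0$, so $v$ also operator commutes with $z$ by Lemma\,\ref{lem}$(b)$.

Let $D:=[L_z,L_{\bx}]=[L_{\bx},L_a]$. We must show that $D=0$. The two commutation relations give
\[ Dv=L_zL_v\bx-L_{\bx}L_vz=L_v(z\circ\bx-\bx\circ z)=0. \]
So $X:=e^{tD}$ fixes $v$, and $X\in\GG$ by Lemma\,\ref{lem}$(a)$. Hence $\ip{v}{Xz}=\ip{v}{z}$ and
\[ F\Big(\frac{z+Xz}{2}\Big)\geq F(z)+\frac12\ip{v}{Xz-z}=F(z)=F(Xz). \]
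By \eqref{strict}, $Xz=z$. As $X$ is an automorphism, it follows that $XL_z=L_zX$, and differentiation at $t=0$ gives $DL_z=L_zD$. Taking traces of linear maps on $\VV$, we find
\[ \tr(D^2)=\tr(DL_zL_{\bx})-\tr(L_zDL_{\bx})=0. \]
Since $D$ is skew-adjoint, $\tr(D^\ast D)=0$, and so $D=0$.
\end{proof}

\end{document}
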